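# Worst-case conditioning of incoherent sub-dictionaries of given size sampled from a tight frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence rejective sampling draws atoms independently and conditions on their inner products being at most $\mu_0$ in absolute value. For a unit norm tight frame of $K$ atoms in $\mathbb R^d$ and $\mu_0\lesssim1/\log K$, it is known to produce well-conditioned sub-dictionaries if the expected size *before* rejection is $\lesssim d/\log K$. We determine what can be guaranteed in terms of the size $s$ *after* rejection. As $\mu_0\to0$, $s\to\infty$ and $s/d\to0$, the worst expected distance of the Gram matrix from the identity, over all unit norm tight frames, is
$$\mu_0\min\{s,\,2(s-d\mu_0^2)_+\}+o(s\mu_0).$$
Thus sizes $O(d/\log^2d)$ can fail whenever $d^{-1/3}\le\mu_0\le1/\log d$, and sizes of order $d^{1/3}$ can fail for $\mu_0=d^{-1/3}$. We also construct incoherent partial Walsh–Hadamard matrices for which the model, with a suitable cut-off and selection probability, returns $O(d^{1/3}\log^2d)$ almost linearly dependent atoms. So the selection probabilities in the known bound cannot be replaced by the true inclusion probabilities.

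## 1 Introduction

A random model for sparse signals has two tasks. Its supports $I$ should be large, and the sub-dictionaries $\Phi_I$ should be close to isometries, meaning that
$$\vartheta(I):=\|\Phi_I^\top\Phi_I-\mathbb I\|$$
should be small. For incoherent dictionaries, independent selection of atoms achieves both [Tr08, CD12, RS21]. For coherent dictionaries, Schnass [Sc26] proposed to select each of the $K$ atoms with probability $p=S/K$ and to condition on the selected atoms having coherence at most $\mu_0$. For unit norm tight frames and $r\ge6S/d$, she proved
$$\mathbb P_\mu(\vartheta(I)>r)\le54K\exp\Big(-\min\Big\{\frac r{6\mu_0},\frac{d r^2}{36S}\Big\}\Big).\tag{1}$$
This allows $\mu_0$ of order $1/\log K$ and $S$ of order $d/\log K$.

However, $S$ is the expected size before conditioning, and the sparsity of the resulting signals can be far smaller. One would like to replace $S$ in (1) by $\mathbb E_\mu|I|$. For strongly Rayleigh sampling schemes, Adamczak and Kavvadias [AK25, Theorem 3.15] have obtained such a bound in terms of the true inclusion probabilities. We show that none exists for coherence rejective sampling, and we find the correct substitute.

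**Featured Theorem A.** *Let $\mu_0\to0$, $s\to\infty$ and $s/d\to0$. Draw $I$ uniformly among the supports of size $s$ and coherence at most $\mu_0$. Taking the supremum over all unit norm tight frames in $\mathbb R^d$ that have such a support, we get*
$$\sup_\Phi\ \mathbb E\,\vartheta(I)=\mu_0\min\{s,\,2(s-d\mu_0^2)_+\}+o(s\mu_0).$$

Gershgorin's theorem gives $\vartheta(I)\le s\mu_0$ for every such support. So from $s=2d\mu_0^2$ on, randomness gains nothing to first order in the worst case. The critical size $d\mu_0^2$ is exactly the point up to which Turán's greedy argument guarantees that incoherent supports exist.

The extremal frames have repeated atoms, and they single out a small set of atoms that every large incoherent support must use. Neither feature is needed for the model to fail.

**Featured Theorem B.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that for infinitely many $d$ the following holds. There is a dictionary of coherence at most $Cd^{-1/3}$, formed by $d$ rows of a normalised $K\times K$ Walsh–Hadamard matrix with $K\le3d$, and there is a cut-off $\mu_0\le d^{-1/3}$, such that for every $p\in(\varepsilon,1)$,*
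$$|I|\le Cd^{1/3}\log^2d\qquad\text{and}\qquad\sigma_{\min}^2(\Phi_I)\le1-p+3\varepsilon$$
*with $\mathbb P_\mu$-probability at least $1-2\exp(-\varepsilon^2d^{1/3})$.*

Here all atoms have the same inclusion probability, and *without* rejection a random set of order $d/\log d$ atoms is well-conditioned. So the rejection itself causes the failure. This differs from the classical obstruction to independent sampling due to Bourgain and Tzafriri [BT91, Example 2.2], which uses entries of order $1/\log K$. All our frames are built for the purpose, and we make no claim about particular wavelet or Gabor frames.

Section 2 fixes the notation and lists the auxiliary results, whose proofs are in the appendix. Section 3 contains the general upper bounds, the extremal frames and the resulting sharp threshold. Section 4 contains the symmetric examples.

## 2 Notation and Sampling Model

A dictionary $\Phi=(\phi_1,\dots,\phi_K)\in\mathbb R^{d\times K}$ has unit norm columns. It is a *unit norm tight frame* if $\Phi\Phi^\top=(K/d)\mathbb I$, and $K/d$ is its redundancy. Its coherence is $\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

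We write $H=\Phi^\top\Phi-\mathbb I$. For a square matrix $X$, we denote by $X_I$ the principal submatrix indexed by $I$, so $\vartheta(I)=\|H_I\|$. The coordinate projection onto $I$ is $D_I$, and $\sigma^2_{\min}(\Phi_I)$ is the smallest eigenvalue of $\Phi_I^\top\Phi_I$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,1}$ and $\|\cdot\|_{\infty,1}$ are the operator norm, the Frobenius norm, the largest column norm and the largest absolute entry.

Fix a cut-off $\mu_0\in(0,1)$. We say that $i$ *blocks* $k$ if $|\langle\phi_i,\phi_k\rangle|>\mu_0$. In particular every index blocks itself. A set is *incoherent* if none of its elements blocks another one.

**Definition 1 (Sampling models).** For $p\in(0,1)$ and $\lambda=p/(1-p)$, coherence rejective sampling $\mathbb P_\mu$ gives each incoherent set $J$ a probability proportional to $\lambda^{|J|}$, and all other sets probability zero. If incoherent sets of size $s$ exist, we set $\mathbb P_{\mu,s}=\mathbb P_\mu(\,\cdot\mid|I|=s)$. This is the uniform distribution on those sets and does not depend on $p$.

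In statistical physics $\mathbb P_\mu$ is known as the hard-core model. Let $A_J$ be the set of indices not blocked by any element of $J$, and define the *critical size*
$$s_*=\mu_0^2K/\|\Phi\|^2.$$
For tight frames, $s_*=d\mu_0^2$. Since $\sum_k\langle\phi_i,\phi_k\rangle^2\le\|\Phi\|^2$, we have
$$\text{each index blocks at most }K/s_*\text{ indices},\qquad|A_J|\ge K(1-|J|/s_*).\tag{2}$$

We need the main theorem of [Sc26] only for the zero mask, that is, for Poisson sampling.

**Proposition 2 (Schnass).** *Let $X$ be a symmetric $K\times K$ matrix with zero diagonal, and let $J$ contain each index independently with probability $p\in(0,1)$. For $r\ge6p\|X\|$,*
$$\mathbb P(\|X_J\|\ge r)\le108K\exp\Big(-\min\Big\{\frac r{6\|X\|_{\infty,1}},\frac{r^2}{36p\|X\|_{2,1}^2}\Big\}\Big).$$

The first lemma transfers this bound to dependent samples.

**Lemma 3.** *Let $\varepsilon\in(0,1)$, and let $J$ be a random incoherent set with $\mathbb P(J=F\cup\{k\})\le\frac{s_*}{\varepsilon K}\,\mathbb P(J=F)$ for all $F$ and all $k\notin F$. Then for $r\ge12\mu_0/\varepsilon$,*
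$$\mathbb P(\vartheta(J)\ge r)\le108Ke^{-r/(6\mu_0)}.$$

The second lemma provides tight frames without small inner products. They are variants of the Steiner frames of [FMT12], and the use of parallel classes follows [JMF14].

**Lemma 4.**

*(a) Let $q\equiv1\pmod4$ be prime and $m=q(q+1)$. There is a unit norm tight frame in $\mathbb R^m$ with at most $6q^3$ atoms, all of whose inner products have absolute value at least $1/(q+1)$. Moreover, there are orthonormal vectors $u_1,u_2$ with $|\langle\psi,u_j\rangle|=m^{-1/2}$ for every atom $\psi$ and $j=1,2$.*

*(b) Let $v\ge2$ be even. There is a unit norm tight frame in dimension $\binom v2$ with at most $2v^2$ atoms, all of whose inner products have absolute value at least $1/(v-1)$.*

The last two lemmas serve the symmetric examples. Lemma 5 balances a bent function, an idea used for instance by Dobbertin [Do95].

**Lemma 5.** *Let $t\ge256$ be a power of two and $\mathcal C=\mathbb F_2^{2\log_2t}$. There is a symmetric matrix $Y$ indexed by $\mathcal C$, with $Y_{cc'}$ depending only on $c+c'$, such that*
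$$Y^2=\mathbb I,\qquad Y_{cc}=0,\qquad\frac1{2t}\le|Y_{cc'}|\le\frac3{2t}\quad(c\ne c').$$

Let $\Delta\ge2$ be a power of two and $\mathcal U=\mathbb F_2^{\log_2\Delta}$. A *$(\Delta,\eta)$-system* in a finite group $\mathcal X$ is a family of distinct elements $(g_u)_{u\in\mathcal U}$ with the following properties. The element $g_0$ is the identity, and every $g_u^2$ is the identity. If $\Pi_u$ is the permutation matrix of $x\mapsto xg_u$, then $\Delta^{-1}\sum_u\Pi_u$ has norm at most $\eta$ on the orthogonal complement of the constants.

**Lemma 6 (Morgenstern; Alon and Roichman).** *Let $\eta\in(0,1)$.*

*(a) If $(2\sqrt\Delta+3)/\Delta\le\eta$, then for every large even $k$ there is a $(\Delta,\eta)$-system in a group of order $\Delta^{3k}-\Delta^k$.*

*(b) If $8\eta^{-2}\log(2^{a+1})\le\Delta\le2^a$, then there is a $(\Delta,\eta)$-system in $\mathbb F_2^a$.*

## 3 Main result

We begin with the upper bounds, which do not require tightness.

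**Theorem 7.** *Let $\Phi$ be a dictionary and $\mu_0\in(0,1)$. Whenever $\mathbb P_{\mu,s}$ appears, assume that $s\ge1$ and that incoherent sets of size $s$ exist.*

*(a) With $\delta=\mu_0+2/s$,*
$$\mathbb E_{\mu,s}\big(\vartheta(I)-2\mu_0(s-s_*)_+\big)_+\le3\delta^{1/5}s\mu_0.$$

*(b) Let $\varepsilon\in(0,1)$. Suppose that $I$ has law $\mathbb P_\mu$ or $\mathbb P_{\mu,s}$, and that $\mathbb E|I|\le(1-\varepsilon)s_*$. Then for $r\ge96\mu_0/\varepsilon$,*
$$\mathbb P(\vartheta(I)\ge r)\le756Ke^{-r/(48\mu_0)}.$$

Part (a) has no dependence on $\log K$. Its proof splits the support into atoms that can be exchanged for many others and atoms that cannot. Atoms of the first kind retain enough randomness to be harmless. Atoms of the second kind force others to be blocked twice, which limits their number and explains the factor 2. A related double count underlies Fajtlowicz's bound on the independence number [Fa78]. The estimate on $\lambda$ in the proof of (b) is the known lower bound on the hard-core occupancy; see [DP21, Theorem 12], where it is derived from work of Cutler and Radcliffe.

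**Proof.** (a) If $\delta>1$, the claim follows from $\vartheta(I)\le s\mu_0$. Otherwise put $\varepsilon=\delta^{1/5}$. Call $i\in I$ *loose* if $|A_{I\setminus\{i\}}|\ge\varepsilon K/s_*$, and *rigid* otherwise. Let $L$ and $N$ be the sets of loose and rigid indices. With $X=H_I$ we have $X=D_NXD_N+XD_L+D_LXD_N$, so
$$\vartheta(I)\le\|H_N\|+2\|XD_L\|.\tag{3}$$

We first count the rigid indices. Let $b_i$ be the number of indices blocked by $i$ and by no other element of $I$, so that $|A_{I\setminus\{i\}}|=|A_I|+b_i$. Each index in $[K]$ is blocked by no, one, or at least two elements of $I$. Hence (2) gives
$$2K\le2|A_I|+\sum_{i\in I}b_i+sK/s_*.$$
Suppose that $|N|\ge2$. Then
$$2|A_I|+\sum_{i\in N}b_i\le\sum_{i\in N}|A_{I\setminus\{i\}}|\le\varepsilon sK/s_*,\qquad\sum_{i\in L}b_i\le(s-|N|)K/s_*.$$
Together these inequalities yield $|N|\le2(s-s_*)+\varepsilon s$. If $|N|\le1$, then $\|H_N\|=0$. In both cases Gershgorin's theorem gives
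$$\|H_N\|\le2\mu_0(s-s_*)_++\varepsilon s\mu_0.\tag{4}$$

For the loose indices we use
$$\|XD_L\|^4=\|D_LX^2D_L\|^2\le\sum_{i\in L}\|X^2e_i\|_2^2.$$
With $J=I\setminus\{i\}$ and $h=\Phi_J^\top\phi_i$, we have
$$\|X^2e_i\|_2^2=\|h\|_2^4+\|H_Jh\|_2^2\le s^2\mu_0^4+\|H_J\Phi_J^\top\phi_i\|_2^2.$$
Now choose $i$ uniformly from $I$. The pair $(J,i)$ is then uniform among all pairs with $J$ incoherent, $|J|=s-1$ and $i\in A_J$. So given $J$, the index $i$ is uniform on $A_J$, and whether it is loose depends only on $J$. If it is loose, then
$$\mathbb E\big[\|H_J\Phi_J^\top\phi_i\|_2^2\mid J\big]\le\frac{s_*}{\varepsilon K}\|H_J\Phi_J^\top\Phi\|_F^2\le\frac{\mu_0^2}\varepsilon\|\Phi_J\|^2\|H_J\|_F^2\le\frac{s^2\mu_0^4(1+s\mu_0)}\varepsilon.$$
Summing over the $s$ elements of $I$, we get
$$\mathbb E\|XD_L\|^4\le\frac{s^3\mu_0^4(2+s\mu_0)}\varepsilon=\frac{(s\mu_0)^4\delta}\varepsilon=(\varepsilon s\mu_0)^4.$$
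Thus $\mathbb E\|XD_L\|\le\varepsilon s\mu_0$, and (a) follows from (3) and (4).

(b) Under $\mathbb P_\mu$ we have $\mathbb P_\mu(k\in I)=\lambda\,\mathbb P_\mu(k\in A_I)$. Summing over $k$ and using (2) gives
$$\mathbb E_\mu|I|=\lambda\,\mathbb E_\mu|A_I|\ge\lambda\varepsilon K.$$
Hence $\lambda\le s_*/(\varepsilon K)$, and Lemma 3 applies to $I$.

Under $\mathbb P_{\mu,s}$, obtain $J$ from $I$ by keeping each element independently with probability $1/2$. Then $\mathbb P(J=F)=2^{-s}\mathbb P(F\subseteq I)$.

Fix $k\notin F$. In an incoherent $s$-set containing $F\cup\{k\}$, the index $k$ can be replaced by at least $\varepsilon K$ indices, by (2). Each replacement gives an incoherent $s$-set containing $F$, and each such set arises in at most $s$ ways. Therefore
$$\varepsilon K\,\mathbb P(F\cup\{k\}\subseteq I)\le s\,\mathbb P(F\subseteq I),$$
and Lemma 3 applies to $J$.

To return to $I$, note that $\mathbb E[D_JH_ID_J\mid I]=H_I/4$. So $\mathbb E[\vartheta(J)\mid I]\ge\vartheta(I)/4$, while $\vartheta(J)\le\vartheta(I)$. It follows that $\vartheta(J)\ge\vartheta(I)/8$ with conditional probability at least $1/7$. Hence
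$$\mathbb P(\vartheta(I)\ge r)\le7\,\mathbb P(\vartheta(J)\ge r/8),$$
which gives the claim. ∎

The next theorem shows that both the critical size and the factor 2 are optimal.

**Theorem 8.** *Let $\mu_0\to0$, $s\to\infty$ and $s/d\to0$, where $s\ge d\mu_0^2$ is an integer. Put $\varrho=\mu_0\min\{s,2(s-d\mu_0^2)\}$. There are unit norm tight frames in $\mathbb R^d$ with $K\le(d/\mu_0)^{O(1)}$ atoms and the following properties.*

*(a) Incoherent sets of size $s$ exist, and every one of them satisfies $\vartheta(I)\ge\varrho-o(s\mu_0)$.*

*(b) There is a $p$ with $\mathbb E_\mu|I|=s$. For this $p$, we have $\vartheta(I)\ge\varrho-o(s\mu_0)$ with probability tending to one.*

Part (a) is deterministic. So non-uniform weights, or a different algorithm for choosing incoherent supports of size $s$, cannot help on these frames.

The frame consists of blocks, each containing many *fillers* and two *guards*. An incoherent set can take two atoms from a block only by taking both guards. Guards from different blocks are as strongly correlated as the cut-off permits.

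**Proof.** *Parameters.* Let $q\equiv1\pmod4$ be the largest prime with
$$q+5\le1/\mu_0\qquad\text{and}\qquad m:=q(q+1)\le\frac d{\lceil s/2\rceil+1}.$$
Put $n=\lfloor d/m\rfloor$. The prime number theorem for arithmetic progressions gives $m=(1-o(1))\min\{\mu_0^{-2},2d/s\}$. Therefore
$$2n>s\qquad\text{and}\qquad n\le\max\{d\mu_0^2,s/2\}+o(s).\tag{5}$$

*Fillers.* Place a copy of the frame from Lemma 4(a) in each of the $n$ orthogonal blocks of $\mathbb R^{nm}$. Repeat every atom $\lceil2n(q+1)/\mu_0\rceil$ times. The resulting frame $\Psi$ satisfies $\Psi\Psi^\top=R\,\mathbb I$ with $R\ge2n(q+1)/\mu_0$. Let $U\in\mathbb R^{nm\times2n}$ have as columns the vectors $u_1,u_2$ of all blocks. For an atom $\psi$ of $\Psi$, the vector $U^\top\psi$ has entries $\pm m^{-1/2}$ at the two positions of its block and zeros elsewhere.

*Guards.* Let $B$ be the $2n\times2n$ block diagonal matrix with $2\times2$ blocks of ones, and set
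$$G=\mathbb I+\mu_0(\mathbf 1\mathbf 1^\top-B).$$
This matrix has ones on the diagonal, zeros between the two positions of a block, and $\mu_0$ elsewhere. It is positive definite, and $G^{1/2}=\mathbb I+\alpha B+\beta\mathbf 1\mathbf 1^\top$, where
$$1+2\alpha=\sqrt{1-2\mu_0},\qquad1+2\alpha+2n\beta=\sqrt{1-2\mu_0+2n\mu_0}.$$
Since $\mu_0\le1/10$, we have $-\mu_0\le\alpha\le0\le\beta\le\mu_0$.

The guards are the columns of $\Gamma=UG^{1/2}$, and their Gram matrix is $G$. For every atom $\psi$ of $\Psi$ we have
$$\|\Gamma^\top\psi\|_2^2=(U^\top\psi)^\top G\,(U^\top\psi)=2/m.\tag{6}$$
The entries of $\Gamma^\top\psi=G^{1/2}U^\top\psi$ have absolute value at least $(1-2\mu_0)/(q+1)$ in the block of $\psi$, and at most $2\mu_0/q$ in all other blocks.

*Tightness.* Let $T$ be the positive square root of
$$T^2=\mathbb I+R^{-1}\big(\tfrac2m\mathbb I-\Gamma\Gamma^\top\big).$$
As $\|\Gamma\|^2\le2n$, this is well defined and
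$$\|T-\mathbb I\|\le\|T^2-\mathbb I\|\le\mu_0/(q+1).$$
The fillers are the columns of $T\Psi$. They have unit norm by (6), and
$$T\Psi\Psi^\top T+\Gamma\Gamma^\top=(R+2/m)\,\mathbb I.$$
So fillers and guards together form a unit norm tight frame in $\mathbb R^{nm}$.

Applying $T$ changes each inner product by at most $\mu_0/(q+1)$. Hence the inner product of a filler with any atom of its own block has absolute value at least
$$\frac{1-3\mu_0}{q+1}>\mu_0.$$
Its inner product with any atom of another block has absolute value at most $2\mu_0/q+\mu_0/(q+1)<\mu_0$. No guard blocks another guard.

*The remaining dimensions.* Write $d-nm<m$ as the sum of two non-negative integers, each at most $m/2$. By Cauchy's polygonal number theorem [Na87], each of them is a sum of at most six hexagonal numbers, that is, numbers $\binom v2$ with $v$ even. Here $v(v-1)\le m$, so $v-1\le q$.

We fill these at most twelve additional blocks with frames from Lemma 4(b). In each additional block, any two atoms block each other.

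Finally we repeat the atoms of the at most thirteen orthogonal frames so that their redundancies agree. If frame $j$ has $K_j$ atoms in dimension $d_j$, it suffices to repeat it $d_j\prod_{i\ne j}K_i$ times. The result is a unit norm tight frame in $\mathbb R^d$ with $K\le(d/\mu_0)^{O(1)}$.

*Incoherent sets.* A set is incoherent exactly if it meets every block in at most one atom or in one copy of each of the two guards. By (5), incoherent sets of size larger than $s$ exist.

Let $I$ be incoherent and contain both guards of exactly $k$ blocks. Then $|I|\le n+k+12$. If $k\ge1$, the constant vector on these $2k$ guards is an eigenvector of their hollow Gram matrix, with eigenvalue $(2k-2)\mu_0$. In all cases we get
$$\vartheta(I)\ge2\mu_0(|I|-n-13).\tag{7}$$
Together with (5), this proves (a).

For (b), note that $\mathbb E_\mu|I|$ is continuous in $p$. It tends to $0$ as $p\to0$, and to the maximal size of an incoherent set as $p\to1$. So it takes the value $s$. Under $\mathbb P_\mu$, the numbers of atoms taken from the different blocks are independent and lie in $\{0,1,2\}$. Thus the variance of $|I|$ is at most $2s$, and (b) follows from Chebyshev's inequality, (5) and (7). ∎

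Featured Theorem A is now immediate. The upper bound follows from Theorem 7(a) and Gershgorin's theorem. The lower bound follows from Theorem 8(a) if $s\ge d\mu_0^2$, and from an orthonormal basis otherwise.

We can also locate the size at which a prescribed accuracy $r$ is lost.

**Corollary 9 (Sharp threshold).** *Fix $r>0$ and $\varepsilon\in(0,1)$, let $\mu_0\to0$, and define*
$$s_r=\max\Big\{\frac r{\mu_0},\ d\mu_0^2+\frac r{2\mu_0}\Big\}.$$

*(a) If $s\le(1-\varepsilon)s_r$ and $\mu_0\log K\to0$, then $\mathbb P_{\mu,s}(\vartheta(I)>r)\to0$ for all unit norm tight frames that have an incoherent set of size $s$.*

*(b) If $(1+\varepsilon)s_r\le s=o(d)$, then eventually there is a unit norm tight frame with $K\le d^{O(1)}$ that has incoherent sets of size $s$, all of which satisfy $\vartheta(I)>r$.*

*(c) If also $d\mu_0^3\to\infty$, then $s_r\sim d\mu_0^2$, and both statements hold for $\mathbb P_\mu$ with $s=\mathbb E_\mu|I|$. In (b) the conclusion then holds with probability tending to one.*

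**Proof.** (a) If $s\mu_0\le r$, Gershgorin's theorem suffices. Otherwise $s\to\infty$ and $s\le(1-\varepsilon)(d\mu_0^2+r/(2\mu_0))$. We distinguish two cases.

If $s\mu_0\le r/\varepsilon$, then we use $2\mu_0(s-d\mu_0^2)_+\le(1-\varepsilon)r$. Theorem 7(a) and Markov's inequality bound the probability by $3\delta^{1/5}/\varepsilon^2\to0$.

If $s\mu_0>r/\varepsilon$, then $(1-\varepsilon/2)s\le(1-\varepsilon)d\mu_0^2$. So $s\le(1-\varepsilon/2)s_*$, and Theorem 7(b) applies.

(b) In Theorem 8 we have
$$\varrho\ge r+\mu_0(s-s_r)\ge r+\frac\varepsilon{1+\varepsilon}s\mu_0,$$
which absorbs the error $o(s\mu_0)$. The bound on $K$ follows from $1/\mu_0\le s/r=o(d)$.

(c) Use Theorem 7(b) for the first statement and Theorem 8(b) for the second. ∎

The threshold is not monotone in the cut-off. Its minimum is $(2r^2d)^{1/3}$, attained at $\mu_0=(r/(2d))^{1/3}$. The bound (1) is informative only if $\mu_0<r/(6\log K)$. For fixed $r$ and $d^{-1/3}\le\mu_0\le1/\log d$, the threshold is $O(d/\log^2d)$. In this range and for polynomial $K$, the size $d/\log K$ of [Sc26] therefore cannot be understood as the size of the returned support.

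## 4 Incoherent examples with transitive symmetry

We now construct frames of small coherence in which all atoms play the same role. Each atom has a site and a colour, and atoms at adjacent sites block each other exactly if their colours differ. Coherence rejective sampling then becomes a multi-type Widom–Rowlinson model [WR70, RL74]. Expansion forces one colour to dominate, and the atoms of one colour sum to zero.

**Theorem 10.** *Let the group $\mathcal X$ carry a $(\Delta,\eta)$-system with $0<\eta<1/3$, and let $t\ge256$ be a power of two. Put*
$$n=\Delta|\mathcal X|,\qquad K=nt^2,\qquad d=(n-1)t^2/2,$$
*and assume that $\frac1{n-1}\le\mu_0\le\frac1{4\Delta t}$. There is a unit norm tight frame $\Phi\in\mathbb R^{d\times K}$, independent of $\mu_0$, with the following properties.*

*(a) The atoms form one orbit of a group of orthogonal matrices, and $\mu(\Phi)\le3/(\Delta t)$. If $\mathcal X=\mathbb F_2^a$, then $\sqrt d\,\Phi$ consists of $d$ rows of the $K\times K$ Walsh–Hadamard matrix.*

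*(b) The largest incoherent sets have size $n$. Every non-empty incoherent set satisfies*
$$\sigma_{\min}^2(\Phi_I)\le\frac{n-|I|}{(1-3\eta)(n-1)}.$$

*(c) For all $p\in(0,1)$ and $\varepsilon>0$,*
$$\mathbb P_\mu\big(\big||I|-pn\big|\ge\varepsilon n\big)\le2\,t^{2n/\Delta}e^{-2\varepsilon^2n}.$$

Note that the assumption on the cut-off is equivalent to
$$n-1\ge\max\{1/\mu_0,\ 32\Delta^2d\mu_0^2\}.\tag{8}$$
Up to the factor $\Delta^2$ and constants, this is the threshold of Corollary 9. The matrix $Q$ below is the rotation map of a graph, as in [RVW02], written in a Walsh basis.

**Proof.** The $n$ sites are the pairs $(x,v)\in\mathcal X\times\mathcal U$. Two sites $(x,v)$ and $(x',v')$ are *adjacent* if $x'=xg_u$ for some $u$. In particular, sites with the same $x$ are adjacent, and each site is adjacent to itself. The normalised adjacency matrix is $\Delta^{-1}\sum_u\Pi_u\otimes\Delta^{-1}\mathbf 1\mathbf 1^\top$. It has norm at most $\eta$ on the complement of the constants.

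With the orthonormal Walsh vectors $w_u(v)=\Delta^{-1/2}(-1)^{u\cdot v}$, define
$$Q=\sum_{u\in\mathcal U}\Pi_u\otimes w_uw_u^\top.$$
Then $Q$ is symmetric, $Q^2=\mathbb I$ and $Q\mathbf 1=\mathbf 1$. Its entries are $\pm1/\Delta$ for adjacent sites and zero otherwise.

Let $P=\mathbb I-\mathbf 1\mathbf 1^\top/n$, take $Y$ from Lemma 5, and call the elements of $\mathcal C$ colours. Define the $K\times K$ matrix
$$G=\frac n{n-1}\,(P\otimes\mathbb I)(\mathbb I+Q\otimes Y).$$
The matrices $P\otimes\mathbb I$ and $\frac12(\mathbb I+Q\otimes Y)$ are commuting orthogonal projections, and their product is $(d/K)G$. Since $Y$ has zero diagonal, $G$ has unit diagonal. So this projection has rank $d$, and $G$ is the Gram matrix of a unit norm tight frame in $\mathbb R^d$.

For sites $y,y'$ and colours $c,c'$, the off-diagonal entries are
$$G_{(y,c),(y',c')}=\begin{cases}-\dfrac1{n-1},&c=c',\\[2mm]\dfrac n{n-1}\Big(Q_{yy'}-\dfrac1n\Big)Y_{cc'},&c\ne c'.\end{cases}$$
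Note that $n\ge\Delta^2$. If $c\ne c'$ and the sites are adjacent, the absolute value of the entry lies between
$$\frac{n-\Delta}{n-1}\cdot\frac1{2\Delta t}>\frac1{4\Delta t}\qquad\text{and}\qquad\frac{n+\Delta}{n-1}\cdot\frac3{2\Delta t}\le\frac3{\Delta t}.$$
All other off-diagonal entries have absolute value at most $1/(n-1)$. So two distinct atoms block each other exactly if their sites are adjacent and their colours differ.

(a) The coherence bound has just been shown. The matrix $G$ is invariant under left multiplication in $\mathcal X\times\mathcal U\times\mathcal C$. This group therefore permutes the atoms transitively by orthogonal maps.

If $\mathcal X=\mathbb F_2^a$, then $(d/K)G$ is a translation invariant projection on an elementary abelian 2-group. It thus projects onto the span of $d$ Walsh functions. We can take these functions, divided by $\sqrt d$, as the rows of $\Phi$.

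(b) An incoherent set is a colouring of a subset of the sites in which adjacent coloured sites agree. So its size is at most $n$, and size $n$ is attained by using a single colour.

We use the expander mixing lemma [AC88]. If two sets of sites, of densities $\alpha$ and $\beta$, have no adjacent pair between them, then
$$\alpha\beta\le\eta^2(1-\alpha)(1-\beta).\tag{9}$$
Indeed, the bilinear form of the adjacency matrix vanishes on their indicators. Subtracting the means and applying Cauchy–Schwarz gives (9).

Let $\rho=|I|/n$, and let $\alpha$ be the density of the largest colour class. We claim that
$$1-\rho\ge(1-3\eta)(1-\alpha).\tag{10}$$
This is clear if $\rho<3\eta$, so assume $\rho\ge3\eta$. If $\alpha\le\eta$, then some union of colour classes has density in $(\eta,2\eta]$. The remaining classes have total density at least $\eta$, which contradicts (9). Hence $\alpha>\eta$. Applying (9) to the largest class and the union of the others gives $\rho-\alpha\le\eta(1-\alpha)$, which implies (10).

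The $\alpha n$ atoms of the largest class have pairwise inner products $-1/(n-1)$. Testing with the constant vector on this class gives
$$\sigma_{\min}^2(\Phi_I)\le\frac{n(1-\alpha)}{n-1}.$$
Together with (10), this proves (b).

(c) Under $\mathbb P_\mu$, the set $W$ of coloured sites has probability proportional to $\lambda^{|W|}t^{2\kappa(W)}$, where $\kappa(W)$ is its number of connected components. Sites with the same $x$ are adjacent, so $0\le\kappa(W)\le n/\Delta$. Hence every event concerning $W$ is at most $t^{2n/\Delta}$ times as likely as under independent selection of sites with probability $p$. Since $|I|=|W|$, Hoeffding's inequality completes the proof. ∎

It remains to choose the group.

**Corollary 11.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $d_0\ge C$ and $C/d_0\le\mu_0\le1/(C\log d_0)$. In each of the two cases below, there is a unit norm tight frame in some dimension $d\in(d_0/4,d_0]$ such that*
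$$K\le3d,\qquad\mu(\Phi)\le C\max\{\mu_0,(d\mu_0)^{-1/2}\}.$$
*Its largest incoherent sets have some size $n\ge d^{1/3}$, and every non-empty incoherent set satisfies*
$$\sigma_{\min}^2(\Phi_I)\le(1+\varepsilon)(1-|I|/n).$$

*(a) The frame is an orbit of a finite orthogonal group, and $n\le C\max\{1/\mu_0,\ d\mu_0^2\}$.*

*(b) The frame is a normalised partial Walsh–Hadamard matrix, and $n\le C\max\{1/\mu_0,\ d\mu_0^2\log^2d\}$. Moreover, for every $p\in(0,1)$, we have $\big||I|-pn\big|<\varepsilon n$ with $\mathbb P_\mu$-probability at least $1-2e^{-\varepsilon^2n}$.*

**Proof.** Put $\eta=\varepsilon/8$. In case (a), fix $\Delta$ as in Lemma 6(a). In case (b), let $\Delta$ be the smallest power of two that is at least $8\eta^{-2}\log(2d_0)$.

Choose the smallest group from the corresponding family in Lemma 6 for which $n=\Delta|\mathcal X|$ satisfies
$$n-1\ge\max\{1/\mu_0,\ 32\Delta^2d_0\mu_0^2\}.$$
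Consecutive group orders differ by a factor at most $2\Delta^6$ in case (a), and by a factor 2 in case (b). For large $C$ we therefore have $d_0^{1/3}\le n\le2^{-15}d_0$. In case (b), this also verifies the hypothesis of Lemma 6(b).

Let $t$ be the largest power of two with $d=(n-1)t^2/2\le d_0$. Then $t\ge256$ and $d>d_0/4$, and (8) holds. The bounds on $n$ follow from its choice. The remaining claims follow from Theorem 10, using
$$\frac3{\Delta t}\le\frac3\Delta\sqrt{\frac nd},\qquad\frac n{(1-3\eta)(n-1)}\le1+\varepsilon,$$
and, in case (b), $t^{2/\Delta}\le d_0^{1/\Delta}\le e^{\varepsilon^2}$. ∎

Case (a) shows that transitive symmetry does not raise the threshold by more than a constant factor. Case (b) with $\mu_0=d_0^{-1/3}$ is Featured Theorem B, because $(1+\varepsilon)(1-p+\varepsilon)\le1-p+3\varepsilon$.

In the setting of Featured Theorem B, every atom has inclusion probability $\mathbb E_\mu|I|/K\le n/K$. If (1) held with $\mathbb E_\mu|I|$ in place of $S$, even with different absolute constants, then $\vartheta(I)$ would tend to zero in probability. In fact $\vartheta(I)\ge p-3\varepsilon$ with probability tending to one. The same example shows that [AK25, Theorem 3.15] does not extend to coherence rejective sampling.

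On the other hand, Proposition 2 with $X=H$ shows that plain Poisson sampling from the same frame gives $\vartheta(I)\le1/4$ with probability tending to one, up to an expected size $cd/\log d$, where $c>0$ is an absolute constant.

## Appendix A. Proofs of Lemmas 3–6

**Proof of Lemma 3.** Put $\lambda=s_*/(\varepsilon K)$ and $p=\lambda/(1+\lambda)$. Summing the hypothesis over the undecided indices shows that $\mathbb P(k\in J\mid J\cap[k-1])\le p$ for every $k$. Revealing the indices one at a time, we can therefore couple $J$ with a Poisson sample $J'$ of parameter $p$ so that $J\subseteq J'$.

Let $\bar H$ be obtained from $H$ by setting all entries of absolute value greater than $\mu_0$ to zero. As $J$ is incoherent,
$$\vartheta(J)=\|\bar H_J\|\le\|\bar H_{J'}\|.$$
The absolute row sums of the symmetric matrix $H-\bar H$ are at most $\max_i\sum_jH_{ij}^2/\mu_0\le\|\Phi\|^2/\mu_0$. Since $\|H\|\le\|\Phi\|^2$, we get $\|\bar H\|\le2\|\Phi\|^2/\mu_0$. Using $p\|\Phi\|^2\le\mu_0^2/\varepsilon$, we obtain
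$$6p\|\bar H\|\le12\mu_0/\varepsilon,\qquad p\|\bar H\|_{2,1}^2\le\mu_0^2/\varepsilon,\qquad\|\bar H\|_{\infty,1}\le\mu_0.$$
For $r\ge12\mu_0/\varepsilon$, both terms in the exponent of Proposition 2 are thus at least $r/(6\mu_0)$. ∎

**Proof of Lemma 4.** For distinct $z_1,\dots,z_k\in\mathbb F_2^\nu$, the sign vectors $\xi(w)=((-1)^{w\cdot z_j})_{j\le k}$, with $w\in\mathbb F_2^\nu$, satisfy
$$\sum_w\xi(w)\xi(w)^\top=2^\nu\,\mathbb I.\tag{11}$$

(a) Take for $z_j$ the binary expansions of the $q+1$ integers
$$0,\ 1,\ 2,\ 4,\ 8,\ 15\qquad\text{and}\qquad16,\ 17,\ \dots,\ q+10,$$
where the second list is empty for $q=5$. We can do this with $2^\nu\le6q$. The first six vectors sum to zero in $\mathbb F_2^\nu$. So does each of the $(q-5)/4$ consecutive groups of four that follow. Hence every $\xi(w)$ has an even number of minus signs. Since $q+1\equiv2\pmod4$, any two of these sign vectors have inner product congruent to $2$ modulo $4$.

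Index the coordinates of $\mathbb R^m$ by the lines of the affine plane $\mathbb F_q^2$. For each point and each $w$, place $\xi(w)/\sqrt{q+1}$ on the $q+1$ lines through that point. Every line contains $q$ points, so the frame is tight by (11).

Two distinct points share exactly one line, which gives inner product $\pm1/(q+1)$. Atoms at the same point have inner product at least $2/(q+1)$ in absolute value. Finally, let $u_1,u_2$ be the normalised indicators of two parallel classes. Each class has $q$ lines, exactly one of which passes through a given point. So $|\langle\psi,u_j\rangle|=m^{-1/2}$.

(b) Index the coordinates by the edges of the complete graph on $v$ vertices. Take $v-1$ distinct vectors $z_j$ with $2^\nu\le2v$. For each vertex and each $w$, place $\xi(w)/\sqrt{v-1}$ on the edges at that vertex. The frame is tight by (11). Distinct vertices share exactly one edge, and two sign vectors of odd length have odd inner product. ∎

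**Proof of Lemma 5.** Split $z\in\mathcal C$ into halves $z',z''$, and let $f_0(z)=(-1)^{z'\cdot z''}$. Then $\sum_zf_0(z)(-1)^{c\cdot z}=\pm t$ for every $c$, with value $t$ at $c=0$. So the set $Z=\{f_0=1\}$ has $(t^2+t)/2$ elements, and every non-trivial character has mean $\pm1/(t+1)$ on $Z$.

Choose a subset $Z'\subseteq Z$ of size $t/2$ uniformly at random. Hoeffding's inequality holds for sampling without replacement [Ho63], so for $c\ne0$,
$$\mathbb P\Big(\Big|\sum_{z\in Z'}(-1)^{c\cdot z}\Big|>\frac t4\Big)\le2\exp\Big(-\frac{(t/4-1/2)^2}t\Big)\le2e^{1/4-t/16}.$$
For $t\ge256$ this is smaller than $t^{-2}$. Hence some $Z'$ avoids all these events.

Let $f$ be obtained from $f_0$ by changing its sign on $Z'$, and set
$$Y_{cc'}=t^{-2}\sum_zf(z)(-1)^{(c+c')\cdot z}.$$
The eigenvalues of $Y$ are the values $f(z)=\pm1$, so $Y^2=\mathbb I$. The diagonal vanishes because $\sum_zf(z)=0$. For $c\ne c'$, the sum differs from $\pm t$ by at most $t/2$. ∎

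**Proof of Lemma 6.** (a) Morgenstern [Mo94, Theorem 5.13] constructs, for $\Delta$ a power of two and $k$ even, a $(\Delta+1)$-regular non-bipartite Ramanujan Cayley graph of $\mathrm{PSL}_2(\Delta^k)$. This group has order $\Delta^{3k}-\Delta^k$, and all non-trivial eigenvalues of the graph have absolute value at most $2\sqrt\Delta$.

His generators are represented by matrices with ones on the diagonal. In characteristic two, such a matrix squares to a scalar, so the generators are involutions. Delete two of them and add the identity. This leaves $\Delta$ elements and changes the adjacency matrix by at most $3$ in norm.

(b) We follow the random choice of [AR94]. Take $g_0=0$ together with $\Delta-1$ distinct non-zero elements chosen uniformly at random. For a non-trivial character, the sum of its values on these $\Delta$ elements has expectation in $[0,1]$. By Hoeffding's inequality and $\eta\Delta\ge2$, its absolute value exceeds $\eta\Delta$ with probability at most $2e^{-\eta^2\Delta/8}\le2^{-a}$. A union bound over the $2^a-1$ non-trivial characters completes the proof. ∎
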